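# A SHORT PROOF OF THE KKT OPTIMALITY CONDITIONS IN NON-SMOOTH, NON-CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Sisarat, Wangkeeree and Lee on inequality-constrained problems with continuous, tangentially convex data. The theorem assumes Slater's condition, non-degeneracy of the active constraints, and a radial condition on the feasible set at the given point. It states that a minimizer is a KKT point, and that a non-trivial KKT point is a global minimizer if its strict level set is convex and has the point in its closure. We derive both statements from one elementary lemma on normal vectors with zero sum. No multiplier rule or subdifferential calculus is quoted.

*2020 Mathematics Subject Classification.* 90C26, 90C46.

*Key words and phrases.* Non-convex optimization, tangential subdifferential, strict level set, Karush-Kuhn-Tucker conditions.

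## 1. Introduction

A basic question in optimization is when first-order information at one point decides global optimality. We consider this question for the problem

$$\text{(P)}\qquad \min f(x)\quad\text{subject to}\quad x\in K:=\{x\in\mathbb R^n: g_i(x)\le 0,\ i=1,\dots,m\},$$

where $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$. If these functions are convex, the Karush-Kuhn-Tucker (KKT) conditions characterize the minimizers under *Slater's condition*, which asks for a point $x_0$ with $g_i(x_0)<0$ for all $i$.

In 2010, Lasserre [5] showed that, for differentiable data, convexity of the $g_i$ can be replaced by convexity of $K$ and non-vanishing of the active gradients. Dutta and Lalitha [3] carried this over to regular locally Lipschitz constraints, and Martínez-Legaz [6] to tangentially convex constraints and pseudoconvex objectives. Ho [4], in the differentiable setting, worked with a convex strict level set of $f$ and required of $S=K$ only that, at the point $\bar x$ under study,

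$$\text{for each } y\in S \text{ there are } t_k\downarrow 0 \text{ with } \bar x+t_k(y-\bar x)\in S. \tag{1.1}$$

Sisarat, Wangkeeree and Lee [10, Theorem 3.8] then extended Ho's theorem to tangentially convex functions.

Their proof is the only one we know of in this generality. For necessity, it quotes Pshenichnyi's Fritz John theorem [8], converts inequalities for directional derivatives into subgradients by the sum rule, and makes an estimate on a ball around a Slater point. For sufficiency, it proves an inclusion for the polar of the normal cone to the strict level set. A separate perturbation argument for sublinear functions then leads back to the sum rule and the ball estimate.

Here we prove the same theorem by working with a single linear relation

$$\lambda_0\xi_0+\sum_i\lambda_i\xi_i=0$$

among subgradients. Lemma 3.1 tells us when a term of such a relation must vanish. Applied at a Slater point, it shows that $\lambda_0\xi_0\ne0$ as soon as some constraint multiplier is positive. Necessity follows from $\lambda_0\neq0$. Sufficiency follows from $\xi_0\ne0$, because the same lemma, applied at a better feasible point, would give $\xi_0=0$. The sum rule and the polar cones are no longer needed, and the two perturbation arguments become one line of linear algebra. The Fritz John relation is proved directly. The only result we quote is that a finite sublinear function is a support function, which [10] also uses.

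The ingredients are classical, and our contribution is the reduction of the whole theorem to them. The closest earlier argument is Lasserre's proof of [5, Theorem 2.3], which contains Lemma 3.1 for the case in which all the sets equal $K$. For different sets, the lemma is essentially the easy half of the Dubovitskii-Milyutin theorem [2]. Obtaining a descent direction from a subgradient of least norm is a standard device of minimax theory; see [1].

Section 2 fixes the notation. Section 3 contains the proof, followed by a slight strengthening that it yields at no extra cost.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\operatorname{int}S$ and $\operatorname{cl}S$ for the interior and closure of $S\subseteq\mathbb R^n$. For $\bar x\in\mathbb R^n$, put

$$N(S,\bar x):=\{u\in\mathbb R^n:\langle u,y-\bar x\rangle\le0\ \text{ for all } y\in S\},$$

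$$L_f^<(\bar x):=\{y\in\mathbb R^n:f(y)<f(\bar x)\}.$$

The set $N(S,\bar x)$ is closed under multiplication by nonnegative scalars. Neither here nor in (1.1) do we require that $\bar x\in S$.

A function $h:\mathbb R^n\to\mathbb R$ is *tangentially convex* at $\bar x$ if the limits

$$h'(\bar x,d):=\lim_{t\downarrow0}\frac{h(\bar x+td)-h(\bar x)}{t},\qquad d\in\mathbb R^n,$$

exist and define a finite convex function of $d$. Its *tangential subdifferential* is

$$\partial_Th(\bar x):=\{\xi\in\mathbb R^n:\langle\xi,d\rangle\le h'(\bar x,d)\ \text{ for all } d\in\mathbb R^n\}.$$

Since $h'(\bar x,\cdot)$ is finite and sublinear, this set is nonempty, compact and convex, and

$$h'(\bar x,d)=\max_{\xi\in\partial_Th(\bar x)}\langle\xi,d\rangle; \tag{2.1}$$

see [9, Corollaries 13.2.1 and 13.2.2].

We shall apply the following observation to both the constraints and the objective. Versions of it occur in [5, Lemma 2.2], in [10, (3.5) and (3.6)] and in the proof of [7, Theorem 3.1].

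**Lemma 2.1.** *Let $h$ be tangentially convex at $\bar x$. If $S$ satisfies (1.1) and $h\le h(\bar x)$ on $S$, then $\partial_Th(\bar x)\subseteq N(S,\bar x)$.*

*Proof.* For $\xi\in\partial_Th(\bar x)$, $y\in S$ and $t_k$ as in (1.1),

$$\langle\xi,y-\bar x\rangle\le h'(\bar x,y-\bar x)=\lim_{k\to\infty}\frac{h(\bar x+t_k(y-\bar x))-h(\bar x)}{t_k}\le0.\qquad\square$$

## 3. Main results

Both halves of the theorem rest on the next lemma, in which the sets are arbitrary.

**Lemma 3.1.** *Let finitely many vectors $u_j\in N(S_j,\bar x)$ have sum zero, and let $w$ belong to every $S_j$. Then $u_j=0$ for each $j$ with $w\in\operatorname{int}S_j$.*

*Proof.* The numbers $\langle u_j,w-\bar x\rangle$ are nonpositive and have sum zero, so they all vanish. If $w\in\operatorname{int}S_j$, then $w+\varepsilon u_j\in S_j$ for some $\varepsilon>0$, and therefore

$$0\ge\langle u_j,w+\varepsilon u_j-\bar x\rangle=\varepsilon\|u_j\|^2.\qquad\square$$

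For $\bar x\in K$, let $I:=\{i\in\{1,\dots,m\}:g_i(\bar x)=0\}$ be the set of active indices, which may be empty. The point $\bar x$ is a *KKT point* if there are $\xi_0\in\partial_Tf(\bar x)$ and, for $i\in I$, vectors $\xi_i\in\partial_Tg_i(\bar x)$ and numbers $\lambda_i\ge0$ such that

$$\xi_0+\sum_{i\in I}\lambda_i\xi_i=0. \tag{3.1}$$

It is a *non-trivial KKT point* if this holds with some $\lambda_i>0$. These are the definitions of [10]. We omit the inactive constraints because complementary slackness makes their multipliers zero.

**Theorem 3.2** ([10, Theorem 3.8])**.** *Let $f,g_1,\dots,g_m$ be continuous, let Slater's condition hold, and let $K$ satisfy (1.1) at $\bar x\in K$. Suppose that $f$ and the $g_i$, $i\in I$, are tangentially convex at $\bar x$, and that $0\notin\partial_Tg_i(\bar x)$ for all $i\in I$.*

(i) *If $\bar x$ is a global minimizer of* (P)*, then it is a KKT point.*

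(ii) *If $\bar x$ is a non-trivial KKT point, $L_f^<(\bar x)$ is convex and $\bar x\in\operatorname{cl}L_f^<(\bar x)$, then $\bar x$ is a global minimizer of* (P)*.*

*Proof.* By Lemma 2.1, $\partial_Tg_i(\bar x)\subseteq N(K,\bar x)$ for $i\in I$. By continuity, a Slater point lies in $\operatorname{int}K$. Apply Lemma 3.1 at that point, with every $S_i=K$ and $u_i=\lambda_i\xi_i$, where $\lambda_i\ge0$ and $\xi_i\in\partial_Tg_i(\bar x)$. Since no $\xi_i$ is zero, we obtain

$$\sum_{i\in I}\lambda_i\xi_i=0\quad\Longrightarrow\quad\lambda_i=0\ \text{ for all } i\in I. \tag{3.2}$$

(i) Put $g_0:=f-f(\bar x)$, $J:=I\cup\{0\}$ and

$$C:=\Big\{\sum_{j\in J}\lambda_j\xi_j:\ \xi_j\in\partial_Tg_j(\bar x),\ \lambda_j\ge0,\ \sum_{j\in J}\lambda_j=1\Big\}.$$

This is the convex hull of the union of the convex sets $\partial_Tg_j(\bar x)$. As a continuous image of a compact set, it has a point $z$ of least norm. For $\xi\in C$, the function $t\mapsto\|z+t(\xi-z)\|^2$ is minimized on $[0,1]$ at $t=0$, so $\langle\xi,z\rangle\ge\|z\|^2$. By (2.1),

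$$g_j'(\bar x,-z)\le-\|z\|^2\quad\text{for all } j\in J.$$

Suppose that $z\ne0$. Then $g_j(\bar x-tz)<0$ for all $j\in J$ and all small $t>0$, and the same holds for the inactive constraints by continuity. Thus $\bar x-tz$ is feasible and $f(\bar x-tz)<f(\bar x)$, a contradiction.

Hence $z=0$, that is, $\lambda_0\xi_0+\sum_{i\in I}\lambda_i\xi_i=0$ with $\lambda_j,\xi_j$ as in the definition of $C$. Since the $\lambda_j$ have sum one, (3.2) excludes $\lambda_0=0$. Division by $\lambda_0$ gives (3.1).

(ii) The set $L:=L_f^<(\bar x)$ is open because $f$ is continuous. It satisfies (1.1) by the usual line segment argument: given $y\in L$ and $t\in(0,1)$, choose $x'\in L$ so close to $\bar x$ that $y':=y+\frac{1-t}{t}(\bar x-x')\in L$. Then, by convexity,

$$\bar x+t(y-\bar x)=(1-t)x'+ty'\in L.$$

Now take a relation (3.1) with some $\lambda_i>0$. By Lemma 2.1, $\xi_0\in N(L,\bar x)$ and $\lambda_i\xi_i\in N(K,\bar x)$ for $i\in I$. If there were a point $w\in K\cap L$, then Lemma 3.1 at $w$ would give $\xi_0=0$, since $L$ is open. By (3.1) and (3.2), all the $\lambda_i$ would then vanish, a contradiction. So $K\cap L=\emptyset$, and $\bar x$ is a global minimizer. $\square$

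**Remark 3.3.** The proof of (i) applies unchanged to a local minimizer, and it does not use the continuity of $f$.

In (ii), the two assumptions on the strict level set served only to verify (1.1). One may therefore impose the same condition on that set as on $K$.

**Corollary 3.4.** *Under the standing assumptions of Theorem 3.2, if $\bar x$ is a non-trivial KKT point and $L_f^<(\bar x)$ satisfies (1.1) at $\bar x$, then $\bar x$ is a global minimizer of* (P)*.*

*Proof.* The set $L_f^<(\bar x)$ is open, so the last paragraph of the proof of Theorem 3.2 applies. $\square$

The following variant of [10, Example 3.10] shows that this covers more problems than Theorem 3.2(ii).

**Example 3.5.** Let $n=m=1$, $g_1(x)=-x$, $\bar x=0$ and

$$f(x)=\begin{cases}x,& x\ge0,\\ x^3(x+1)(x+2),& x<0.\end{cases}$$

Then $K=[0,+\infty)$, $\partial_Tg_1(0)=\{-1\}$ and $\partial_Tf(0)=[0,1]$. The standing assumptions hold, and $0$ is a non-trivial KKT point with $\lambda_1=1$. The set $L_f^<(0)=(-\infty,-2)\cup(-1,0)$ is not convex, but it satisfies (1.1) at $0$. Hence Corollary 3.4 applies. $\square$
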